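\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\oB}{\mathring{\mathcal{B}}}
\newcommand{\hs}{(\mathcal{S}^+)^{d-1}}

\begin{document}

\begin{center}
\large\bf Estimation of surface area: a short proof, with a linear rate
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Aaron, Cholaquidis and Fraiman estimate the surface area of a compact set $S\subset\R^d$ from a subset $\X$ with $d_H(\X,S)\le\eps$, by combining Crofton's formula with the Devroye--Wise support estimator. Their main theorem bounds the error by $\mathcal O(\sqrt\eps)$ when balls of radius $\alpha$ roll on both sides of $\partial S$ and an additional regularity condition holds. We give a one-page proof of a stronger statement: under the rolling condition alone, the ratio of the estimator to the surface area lies between $(1-4\eps/\alpha)^{d-1}$ and $(1+\eps/\alpha)^{d-1}$. The proof consists of integrating two inequalities that hold on every line. We also give short proofs for their truncated estimator and for the $\alpha$-convex hull.
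\end{abstract}

\section{Introduction}

\subsection{On the estimation of boundary measures}

Measuring a surface by counting its intersections with lines is a classical technique of stereology (see \cite{bj}). In set estimation, the methods depend on where the data lie. Samples from both $S$ and its complement are used in \cite{cfr} and \cite{jy}. For a planar sample from $S$ only, the perimeter of the convex hull is studied in \cite{bh}, that of the $\alpha$-convex hull in \cite{cfp}, and that of the $\alpha$-shape in \cite{ar}.

Aaron, Cholaquidis and Fraiman \cite{acf} treat samples from $S$ in any dimension. Their first estimator counts intervals in the line sections of a union of balls of radius $\eps$, and their main theorem gives it an error $\mathcal O(\sqrt\eps)$. The proof, through five lemmas, separates the lines that are far from tangency from the others. On the former the count is shown to be exact. On the latter, both the true and the estimated count are bounded by spacing arguments, and the measure of these lines is controlled by a hypothesis called $(C,\eps_0)$-regularity. We know of no other proof of that theorem.

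The closest later work is by Cohen-Steiner and Commaret \cite{cc} (see also the earlier paper \cite{ep}). They obtain a linear rate for all the intrinsic volumes, under weaker shape restrictions, for a different estimator. Their tools are the principal kinematic formula and the stability of image persistence. One of their ingredients is that the rank of a map is at most the dimension of any space through which it factors. Our upper bound is an elementary, one-dimensional instance of that idea.

\subsection{Roadmap}

Our proof does not classify the lines. On every line, the estimated count is at least the number of points at which the line crosses $\partial S$ steeply, and at most the number of its intersections with a parallel surface. The integral of the first number can be computed exactly, and that of the second gives the area of the parallel surface. Exactness of the count, the spacing arguments and $(C,\eps_0)$-regularity are then unnecessary, and the rate improves from $\sqrt\eps$ to $\eps$.

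Section \ref{back} lists the standard facts that we use. Section \ref{dw} states the result (Theorem \ref{main}) and deduces the main theorem of \cite{acf} (Corollary \ref{acfmain}). The other two theorems of \cite{acf} are treated in Theorems \ref{trunc} and \ref{hull}, and the rates are discussed in Section \ref{rates}. The proofs are in the Appendix, where subsection \ref{pfmain} contains the whole proof of Theorem \ref{main}. No result of \cite{acf} is assumed.

\section{Background}\label{back}

\subsection{Notation}

Throughout, $d\ge2$. We write $\oB(x,t)$ for an open ball, $B(A,t)=\{z:d(z,A)\le t\}$ for a parallel set, $d_H$ for the Hausdorff distance and $\omega_d$ for the volume of the unit ball of $\R^d$. The $(d-1)$-dimensional Hausdorff measure is $|\cdot|_{d-1}$, written $dx$ or $dy$ in integrals. An $L$-Lipschitz map multiplies it by at most $L^{d-1}$.

The half-sphere $\hs$ carries the uniform probability $d\theta$. For $\theta\in\hs$ and $y\in\theta^\perp$, put $r_{\theta,y}=y+\R\theta$ and $n_A(\theta,y)=\#(A\cap r_{\theta,y})$. The angle between two vectors is $\angle(u,v)\in[0,\pi]$.

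\subsection{Projections and Crofton's formula}

Let $A$ be a Borel subset of a $\mathcal C^1$ hypersurface with unit normal $\nu$. The area formula (see \cite[Section 3.2]{fed69}) for the orthogonal projection onto $\theta^\perp$ reads
\begin{equation}\label{proj}
\int_{\theta^\perp}n_A(\theta,y)\,dy=\int_A|\langle\nu_x,\theta\rangle|\,dx .
\end{equation}
Crofton's formula \cite[Theorem 3.2.26]{fed69} says that, for a compact $(d-1)$-rectifiable set $M$,
\begin{equation}\label{crofton}
|M|_{d-1}=\frac1{\beta(d)}\int_{\hs}\int_{\theta^\perp}n_M(\theta,y)\,dy\,d\theta,
\end{equation}
where
\[
\beta(d)=\frac{2\omega_{d-1}}{d\,\omega_d}=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)} .
\]

\subsection{Shape conditions}

\begin{definition}\label{roll}
A non-empty compact set $S$ satisfies the \emph{$\alpha$-rolling condition} if each $x\in\partial S$ has a unit vector $\eta_x$ such that the inner ball $\oB(x-\alpha\eta_x,\alpha)$ lies in $S$ and the outer ball $\oB(x+\alpha\eta_x,\alpha)$ lies in $S^c$.
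\end{definition}

The inside and outside $\alpha$-rolling conditions of \cite{acf}, where $S$ is always the closure of its interior, imply this one. Indeed, they provide two disjoint open balls of radius $\alpha$ with $x$ on both boundaries, and such balls are tangent at $x$.

\begin{remark}\label{facts}
We use two standard consequences of Definition \ref{roll}.
\begin{enumerate}
\item[(a)] $\partial S$ is a compact $\mathcal C^1$ hypersurface with outward normal $\eta$, and $\|\eta_x-\eta_{x'}\|\le\|x-x'\|/\alpha$ (see \cite[Theorem 1]{wal} and \cite{lp}). To check the constant, note that $\|\alpha(\eta_x+\eta_{x'})\pm(x-x')\|^2\ge4\alpha^2$, since inner balls miss outer balls, and add these two inequalities.
\item[(b)] If $x$ is a nearest point of $\partial S$ to $z$, then $z-x$ is normal to $\partial S$. Hence $z=x\pm d(z,\partial S)\eta_x$, with the plus sign when $z\notin S$.
\end{enumerate}
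\end{remark}

The next condition is the additional hypothesis of \cite{acf}. It plays no part in Theorem \ref{main}.

\begin{definition}
Let $E_\theta=\{x\in\partial S:\langle\eta_x,\theta\rangle=0\}$, let $F_\theta$ be its orthogonal projection onto $\theta^\perp$, and let $\varphi_\theta(t)=|\theta^\perp\cap B(F_\theta,t)|_{d-1}$. Then $\partial S$ is \emph{$(C,\eps_0)$-regular} if every $\varphi_\theta$ is differentiable on $(0,\eps_0)$ with $\varphi_\theta'\le C$.
\end{definition}

\section{The estimator based on the Devroye--Wise set}\label{dw}

\subsection{Definition of the estimator}

Let $\X\subset S$ be non-empty and compact, for instance a finite sample or a trajectory. The Devroye--Wise estimator \cite{dw} of $S$ is $B(\X,\eps)$. In \cite{acf}, two components of $r_{\theta,y}\cap B(\X,\eps)$ are glued when they lie in the same component of $r_{\theta,y}\cap B(\X,4\eps)$, and each resulting interval counts for two intersections. This amounts to the following.

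\begin{definition}
A connected component of $r_{\theta,y}\cap B(\X,4\eps)$ is \emph{counted} if it meets $B(\X,\eps)$. Let $\hat n_{\eps,\X}(\theta,y)$ be twice the number of counted components, and
\[
\hat I_{d-1}(\X,\eps)=\frac1{\beta(d)}\int_{\hs}\int_{\theta^\perp}\hat n_{\eps,\X}(\theta,y)\,dy\,d\theta .
\]
The truncated estimator $\hat I^{N_0}_{d-1}(\X,\eps)$ has $\min(\hat n_{\eps,\X},N_0)$ in place of $\hat n_{\eps,\X}$.
\end{definition}

The integrand is Borel. Indeed, $\hat n_{\eps,\X}\ge2k$ means that the line carries $k$ points of $B(\X,\eps)$ separated by $k-1$ points outside $B(\X,4\eps)$, so these lines form the projection of a $\sigma$-compact set.

\subsection{Main results}

\begin{theorem}\label{main}
Let $S$ satisfy the $\alpha$-rolling condition, let $0<\eps<\alpha/4$, and let $\X\subset S$ be compact with $d_H(\X,S)\le\eps$. Then
\begin{equation}\label{bounds}
\Big(1-\frac{4\eps}\alpha\Big)^{d-1}\le\frac{\hat I_{d-1}(\X,\eps)}{|\partial S|_{d-1}}\le\Big(1+\frac\eps\alpha\Big)^{d-1}.
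\end{equation}
\end{theorem}

Recall that $(1-u)^k\ge1-ku$ and $(1+u)^k\le1+2ku$ when $k\ge1$ and $0\le ku\le1$. Thus, for $4(d-1)\eps<\alpha$,
\begin{equation}\label{linear}
\big|\hat I_{d-1}(\X,\eps)-|\partial S|_{d-1}\big|\le\frac{4(d-1)|\partial S|_{d-1}}{\alpha}\,\eps .
\end{equation}
As $\eps\to0$, the right-hand side is eventually smaller than any fixed positive multiple of $\sqrt\eps$. This gives the main theorem of \cite{acf}, including its constant.

\begin{corollary}[Aaron, Cholaquidis and Fraiman]\label{acfmain}
Let $S$ satisfy the $\alpha$-rolling condition and have a $(C,\eps_0)$-regular boundary, with $C,\eps_0>0$. Let $\X_n\subset S$ be finite sets with $d_H(\X_n,S)\le\eps_n\to0$. Then, for all large $n$,
\[
\big|\hat I_{d-1}(\X_n,\eps_n)-|\partial S|_{d-1}\big|\le\frac{4C\operatorname{diam}(S)}{3\beta(d)\sqrt\alpha}\sqrt{\eps_n}.
\]
\end{corollary}

A linear rate is reached in \cite{acf} only for the truncated estimator, with the bound $4C(N_0+N_S)\eps/\beta(d)$, where $N_S$ bounds the number of intersections of a line with $\partial S$. Part 1 below gives that rate without $(C,\eps_0)$-regularity, and part 2 recovers the constant.

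\begin{theorem}\label{trunc}
In the setting of Theorem \ref{main}, suppose that $n_{\partial S}\le N_S\le N_0$ on almost every line.
\begin{enumerate}
\item The bounds \eqref{bounds} also hold for $\hat I^{N_0}_{d-1}(\X,\eps)$.
\item If $\partial S$ is $(C,\eps_0)$-regular and $4\eps<\eps_0$, then
\[
\big|\hat I^{N_0}_{d-1}(\X,\eps)-|\partial S|_{d-1}\big|\le4CN_0\,\eps/\beta(d).
\]
\end{enumerate}
\end{theorem}

\section{The estimator based on the $\alpha$-convex hull}

The second estimator of \cite{acf} is the surface area of the hull $C_{\alpha'}(\X)$, the set that remains when all the open balls of radius $\alpha'$ that miss $\X$ are removed from $\R^d$.

\begin{theorem}\label{hull}
Let $S$ satisfy the $\alpha$-rolling condition and let $0<\alpha'<\alpha$. Let $\X\subset S$ be compact, with $d_H(\X,S)\le\alpha/2$ and $d_H(\partial C_{\alpha'}(\X),\partial S)\le\eps$. Suppose that $\delta:=\eps(\alpha+\alpha')/(\alpha\alpha')\le1/2$. Then
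\begin{enumerate}
\item the nearest-point projection $\pi:\partial C_{\alpha'}(\X)\to\partial S$ is a homeomorphism;
\item $\displaystyle(1-\delta)^{d-1}\le\frac{|\partial C_{\alpha'}(\X)|_{d-1}}{|\partial S|_{d-1}}\le\Big(\frac{1+\delta}{1-\delta}\Big)^{d-1}$.
\end{enumerate}
\end{theorem}

The hypotheses in \cite{acf} are stronger. They include $\delta\le1/16$, a smaller bound on $d_H(\X,S)$, and a $\mathcal C^2$ boundary of reach $\alpha$, which gives the rolling condition (see \cite[Theorem 4.8]{fed59}). The relative error in part 2 is at most $2(d-1)\delta(1+o(1))$, against $(d-1)(\frac32\alpha\eps+32\delta)(1+o(1))$ there.

\begin{remark}
The last quantity is printed in \cite{acf} as a bound on the absolute error, but its proof bounds the relative error, and this is the form that we recover. The factor $|\partial S|_{d-1}$ cannot be omitted. For a disc, add $k$ equally spaced boundary points to a fixed fine net of the interior. For large $k$ the hull is bounded by $k$ arcs of radius $\alpha'$, and the error is asymptotic to $\frac13(1/\alpha'-1/\alpha)|\partial S|_1\,\eps$, where $\eps$ is the Hausdorff distance between the boundaries. Taking $m$ distant copies multiplies the error by $m$ and leaves $\alpha$, $\alpha'$ and $\eps$ unchanged.
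\end{remark}

\section{Discussion of the rates}\label{rates}

The order $\eps$ in \eqref{linear} cannot be improved. If $S$ is a ball of radius $\alpha$ and $d_H(\X,S)=h\le\eps$, then $B(\X,\eps)$ contains the concentric ball of radius $\alpha+\eps-h$. The ratio in \eqref{bounds} is then at least $(1+(\eps-h)/\alpha)^{d-1}$, which tends to the upper bound as $h\to0$.

Now let $\X_n$ be an iid sample from a distribution $P$ on $S$ with density at least $c>0$. It is shown in \cite{cr} that if $P(B(\{x\},t))\ge\kappa\omega_dt^d$ for all $x\in S$ and all $t$ below a fixed threshold, then almost surely
\[
\limsup_n\,(n/\ln n)^{1/d}d_H(\X_n,S)\le(2/(\kappa\omega_d))^{1/d}.
\]
The inner balls allow $\kappa=c/3$. Take $\eps_n=C'(\ln n/n)^{1/d}$ with $C'>(6/(c\omega_d))^{1/d}$. Then \eqref{linear} gives, almost surely,
\[
\hat I_{d-1}(\X_n,\eps_n)=|\partial S|_{d-1}+\mathcal O\big((\ln n/n)^{1/d}\big).
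\]
The exponent obtained in \cite{acf} for the same estimator and the same $\eps_n$ is $1/(2d)$. In particular, no truncation level $N_0$ has to be chosen to attain $1/d$.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

Since $\X\subset S\subset B(\X,\eps)$,
\begin{equation}\label{dist}
d(z,S)\le d(z,\X)\le d(z,S)+\eps\qquad\text{for all }z\in\R^d.
\end{equation}
Put $s=1-4\eps/\alpha$ and fix $t\in(\eps,3\eps)$. Define the set of points crossed steeply in direction $\theta$, and the parallel surface, by
\[
G_\theta=\{x\in\partial S:\sin\angle(\eta_x,\theta)<s\},\qquad M_t=\{z:d(z,S)=t\}.
\]

\subsubsection{Counting on one line}

\begin{lemma}\label{sand}
On every line, $n_{G_\theta}(\theta,y)\le\hat n_{\eps,\X}(\theta,y)\le n_{M_t}(\theta,y)$.
\end{lemma}

\begin{proof}
Let $x\in G_\theta\cap r_{\theta,y}$. Since $x\in S\subset B(\X,\eps)$, it lies in a counted component $J$. Let $p$ be the point of the line nearest to the centre $o=x+\alpha\eta_x$ of the outer ball. Then
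\[
\|p-o\|=\alpha\sin\angle(\eta_x,\theta)<\alpha-4\eps ,
\]
so $d(p,\X)\ge d(p,S)>4\eps$ and $p\notin J$. The segment $(x,p]$ lies in the outer ball, and hence misses $S$. Therefore $x$ is the first or the last point of $S$ in the interval $J$. Each counted component thus contains at most two points of $G_\theta$, which is the first inequality.

A counted component is a compact interval whose endpoints are at distance $4\eps$ from $\X$. By \eqref{dist}, $d(\cdot,S)\ge3\eps$ at both endpoints, while $d(\cdot,S)\le\eps$ at some point between them. The component therefore contains at least two points of $M_t$, which is the second inequality.
\end{proof}

\subsubsection{Integrating over the lines}

\emph{Lower bound.} For any unit vector $\eta$,
\begin{equation}\label{cap}
\int_{\hs}|\langle\eta,\theta\rangle|\,\mathbf 1_{\{\sin\angle(\eta,\theta)<s\}}\,d\theta=\frac{\omega_{d-1}s^{d-1}}{d\,\omega_d/2}=\beta(d)s^{d-1}.
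\end{equation}
This is the classical computation of the shadow of a spherical cap. The integrand is even in $\theta$, so we may integrate over the half-sphere with pole $\eta$, whose area is $d\,\omega_d/2$. There the cap $\{\sin\angle(\eta,\theta)<s\}$ projects bijectively onto a ball of radius $s$ in $\eta^\perp$, and \eqref{proj} gives \eqref{cap}.

By Lemma \ref{sand}, \eqref{proj}, Fubini's theorem and \eqref{cap},
\[
\hat I_{d-1}(\X,\eps)\ge\frac1{\beta(d)}\int_{\hs}\int_{G_\theta}|\langle\eta_x,\theta\rangle|\,dx\,d\theta=s^{d-1}|\partial S|_{d-1}.
\]

\emph{Upper bound.} By Remark \ref{facts}, the compact set $M_t$ lies in the image of $\partial S$ under the $(1+t/\alpha)$-Lipschitz map $x\mapsto x+t\eta_x$. In particular it is rectifiable. By Lemma \ref{sand} and \eqref{crofton},
\[
\hat I_{d-1}(\X,\eps)\le|M_t|_{d-1}\le(1+t/\alpha)^{d-1}|\partial S|_{d-1}.
\]
Letting $t\downarrow\eps$ completes the proof. \qed

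\subsection{Proof of Theorem \ref{trunc}}

On almost every line $n_{G_\theta}\le n_{\partial S}\le N_0$, so $n_{G_\theta}\le\min(\hat n_{\eps,\X},N_0)\le n_{M_t}$. The integration above proves part 1.

For part 2 we follow \cite{acf} in showing that the count is exact away from tangencies:
\begin{equation}\label{exact}
\hat n_{\eps,\X}(\theta,y)=n_{\partial S}(\theta,y)\qquad\text{if }d(y,F_\theta)>4\eps .
\end{equation}
Let $g$ be the signed distance to $\partial S$, negative inside $S$. Suppose that $|g(z)|\le4\eps$, and write $z=x+g(z)\eta_x$ as in Remark \ref{facts}(b). Comparing $S$ with the two balls at $x$ gives, for all $z'$,
\[
\alpha-\|z'-x-\alpha\eta_x\|\le g(z')\le\|z'-x+\alpha\eta_x\|-\alpha .
\]
Both bounds have value $g(z)$ and gradient $\eta_x$ at $z'=z$, so $\nabla g(z)=\eta_x$. If $z$ is a local extremum of $g$ along $r_{\theta,y}$, it follows that $x\in E_\theta$ and $d(y,F_\theta)\le\|z-x\|\le4\eps$. Hence, along a line as in \eqref{exact}, $g$ has no local extremum with value in $[-4\eps,4\eps]$.

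Let $J$ be a counted component of such a line. By \eqref{dist}, $g\le4\eps$ on $J$, $g\ge3\eps$ at its endpoints, and $\min_Jg\le\eps$. The minimum is interior, hence negative, so $g$ has at least two zeros in $J$. If it had three, $z_1<z_2<z_3$, then its maximum over $[z_1,z_3]$ would lie in $[0,4\eps]$ and be attained in the interior (at $z_2$ if it is $0$), which is excluded. So $J$ contains exactly two points of $\partial S$. Every point of $\partial S$ on the line lies in a counted component, and \eqref{exact} follows.

By \eqref{proj} with $A=E_\theta$, the compact set $F_\theta$ is null. Thus $\varphi_\theta(0^+)=0$, and $\varphi_\theta(4\eps)\le4C\eps$ by the mean value theorem. For almost every line, $|\min(\hat n_{\eps,\X},N_0)-n_{\partial S}|$ is at most $N_0$, and it vanishes unless $y\in B(F_\theta,4\eps)$. Integrating and using \eqref{crofton} proves part 2. \qed

\subsection{Proof of Theorem \ref{hull}}

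The two-ball estimate \eqref{angle} and its use for injectivity come from \cite{acf}. Comparing areas through a distance and an angle is also a known method (see \cite{mor} and \cite[Lemma 7]{ar}). The saving comes from comparing chords, which avoids decomposing the boundary of the hull into smooth pieces and computing Jacobians.

Write $K=C_{\alpha'}(\X)$. For $x\in\partial S$ and $0\le h<\alpha$, the inner ball shows that $x$ is the only nearest point of $\partial S$ to $x-h\eta_x$. Also $K\subset S$. Indeed, a point $z=x+d(z,S)\eta_x$ outside $S$ lies in a ball that misses $S$, namely $\oB(z,\alpha')$ if $d(z,S)\ge\alpha'$, and $\oB(x+\alpha'\eta_x,\alpha')$ otherwise. Hence each $z\in\partial K$ equals $x-h\eta_x$ with $x=\pi(z)$ and $0\le h\le\eps$. The map $\pi$ is continuous because nearest points are unique.

\subsubsection{The projection is a homeomorphism}

For $x\in\partial S$, the ball $D_x=\oB(x-\alpha\eta_x,\alpha-\eps)$ misses $B(\partial S,\eps)\supset\partial K$. It contains a point of $\X\subset K$, since $d_H(\X,S)<\alpha-\eps$. Therefore $D_x\subset K$. As $x$ is not interior to $K$, the segment from the centre of $D_x$ to $x$ meets $\partial K$, and so $\pi$ is onto.

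Let $z=x-h\eta_x\in\partial K$, with $x=\pi(z)$. Taking a limit of removed balls that contain points tending to $z$, we find a unit vector $u_z$ such that $\oB(z+\alpha'u_z,\alpha')$ misses $K$. This ball misses $D_x$, so $\|(\alpha-h)\eta_x+\alpha'u_z\|\ge\alpha+\alpha'-\eps$. Squaring,
\begin{align*}
2\alpha'(\alpha-h)\big(1-\langle u_z,\eta_x\rangle\big)&\le(\alpha+\alpha'-h)^2-(\alpha+\alpha'-\eps)^2\\
&\le2(\alpha+\alpha')(\eps-h).
\end{align*}
Since $(\eps-h)/(\alpha-h)\le\eps/\alpha$, we obtain
\begin{equation}\label{angle}
\langle u_z,\eta_x\rangle\ge1-\delta .
\end{equation}
Thus $z+\lambda\eta_x\in\oB(z+\alpha'u_z,\alpha')\subset K^c$ for $0<\lambda<2\alpha'(1-\delta)$, and in particular for $0<\lambda\le\eps$. So $\pi$ is injective. Since $\partial K$ is compact, part 1 follows.

\subsubsection{Comparison of chords}

Take distinct points $z=x-h\eta_x$ and $z'=x'-h'\eta_{x'}$ of $\partial K$, and put $v=z'-z$. Below, $o(1)$ is uniform as $\|x'-x\|\to0$, with $K$ fixed. By part 1, $\|v\|=o(1)$.

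Neither point lies in the removed ball at the other, so $\langle v,u_z\rangle$ and $\langle-v,u_{z'}\rangle$ are at most $\|v\|^2/(2\alpha')$. By \eqref{angle} and the continuity of $\eta$, both $u_z$ and $u_{z'}$ make an angle at most $\arccos(1-\delta)+o(1)$ with $\eta_x$. Hence $\angle(v,\eta_x)$ differs from a right angle by at most $\arccos(1-\delta)+o(1)$. If $Q$ is the orthogonal projection onto $\eta_x^\perp$, this gives
\[
(1-\delta-o(1))\|v\|\le\|Qv\|\le\|v\|.
\]
On the other hand, $Qv=Q(x'-x)-h'Q(\eta_{x'}-\eta_x)$. By Remark \ref{facts}(a), the first term has norm $(1-o(1))\|x'-x\|$, and the second has norm at most $(\eps/\alpha)\|x'-x\|\le\delta\|x'-x\|$. Therefore
\[
1-\delta-o(1)\le\frac{\|z'-z\|}{\|x'-x\|}\le\frac{1+\delta}{1-\delta}+o(1).
\]
Partition $\partial S$ into finitely many Borel sets of small diameter, apply these Lipschitz bounds to $\pi$ and $\pi^{-1}$ on each piece, and sum. Letting the diameters tend to $0$ proves part 2. \qed

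\begin{thebibliography}{99}

\bibitem{acf} Aaron, C., Cholaquidis, A. and Fraiman, R. (2022). Estimation of surface area. \emph{Electron. J. Stat.} \textbf{16}(2), doi:10.1214/22-EJS2031. arXiv:2007.08484.

\bibitem{ar} Arias-Castro, E. and Rodr\'iguez-Casal, A. (2017). On estimating the perimeter using the alpha-shape. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{53}. arXiv:1507.00065.

\bibitem{bj} Baddeley, A. and Jensen, E.~B.~V. (2005). \emph{Stereology for Statisticians}. Chapman \& Hall/CRC.

\bibitem{bh} Br\"aker, H. and Hsing, T. (1998). On the area and perimeter of a random convex hull in a bounded convex set. \emph{Probab. Theory Related Fields} \textbf{111}, 517--550.

\bibitem{cc} Cohen-Steiner, D. and Commaret, A. (2024). Persistent intrinsic volumes. arXiv:2407.14469.

\bibitem{cfp} Cuevas, A., Fraiman, R. and Pateiro-L\'opez, B. (2012). On statistical properties of sets fulfilling rolling-type conditions. \emph{Adv. in Appl. Probab.} \textbf{44}, 311--329.

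\bibitem{cfr} Cuevas, A., Fraiman, R. and Rodr\'iguez-Casal, A. (2007). A nonparametric approach to the estimation of lengths and surface areas. \emph{Ann. Statist.} \textbf{35}, 1031--1051.

\bibitem{cr} Cuevas, A. and Rodr\'iguez-Casal, A. (2004). On boundary estimation. \emph{Adv. in Appl. Probab.} \textbf{36}, 340--354.

\bibitem{dw} Devroye, L. and Wise, G.~L. (1980). Detection of abnormal behavior via nonparametric estimation of the support. \emph{SIAM J. Appl. Math.} \textbf{38}, 480--488.

\bibitem{ep} Edelsbrunner, H. and Pausinger, F. (2016). Approximation and convergence of the intrinsic volume. \emph{Adv. Math.} \textbf{287}, 674--703.

\bibitem{fed59} Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} \textbf{93}, 418--491.

\bibitem{fed69} Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

\bibitem{jy} Jim\'enez, R. and Yukich, J.~E. (2011). Nonparametric estimation of surface integrals. \emph{Ann. Statist.} \textbf{39}, 232--260.

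\bibitem{lp} Lewicka, M. and Peres, Y. (2018). Which domains have two-sided supporting unit spheres at every boundary point? arXiv:1810.06747.

\bibitem{mor} Morvan, J.-M. (2008). \emph{Generalized Curvatures}. Springer.

\bibitem{wal} Walther, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. \emph{Math. Methods Appl. Sci.} \textbf{22}, 301--316.

\end{thebibliography}

\end{document}
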